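# The Gap Between Multicut and Network Coding with k Commodities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how far the known flow-cut gaps for directed cut problems can be strengthened when the network may combine messages rather than only route them. With $k$ source-sink pairs, the minimum multicut can exceed the maximum multicommodity flow by a factor of $k-\epsilon$. This happens even in *symmetric* instances, where one-way terminals are attached to an undirected graph with vertex capacities. Blasiak asked whether network coding always comes within a factor $o(k)$ of the multicut.

We answer this question positively for the usual asymptotic coding capacity, which allows long blocks and several rounds. In every symmetric instance, linear codes come within a factor $O(\log^6 k)$ of the minimum multicut. In every directed instance they come within a factor $O(k^{3/4})$. Neither bound depends on the size of the graph. Symmetry cannot be dropped from the first result: we construct $N$-vertex acyclic instances in which every code, linear or not, misses the multicut by a factor of $\Omega(k^{1/16})$, which is also $\Omega(N^{1/17})$. The same results hold for sparsest cut and concurrent capacity, with an extra $O(\log k)$ factor in the upper bounds.

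**Keywords:** Directed Multicut, Directed Sparsest Cut, Flow-Cut Gaps, Network Coding.

## 1. INTRODUCTION

A network that is expensive to disconnect might be expected to carry a lot of information. For one source and one sink, the max-flow min-cut theorem confirms this. For many pairs in a directed graph, the known flow-cut gaps show that routing can fall far short. However, a vertex can also transmit a function of the messages it receives [2]. A flow-cut gap therefore does not tell us whether the network is poor at communication or only at routing. In this paper we show that both situations occur, and we bound how severe the first can be. We begin with the problems and the earlier work on them.

**Directed Multicut:** We use the vertex version of the problem. An instance is a directed graph $G$ on a set $V$ of $N$ unit-capacity *relays*, together with $k\ge2$ pairs of terminals. The source $s_i$ has edges to a set $S_i\subseteq V$, and the sink $t_i$ has edges from a set $T_i\subseteq V$. Terminals have no other edges. The instance is *symmetric* if each edge between relays is present in both directions. We write $\mathsf{MC}$ for the least number of relays whose removal separates every $s_i$ from $t_i$.

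The ratio of $\mathsf{MC}$ to the maximum multicommodity flow is at most $k$. Saks, Samorodnitsky and Zosin [15] showed that it can be $k-\epsilon$, using symmetric instances of size super-exponential in $k$. Chuzhoy and Khanna [8] obtained the ratio $\tilde\Omega(N^{1/7})$ on acyclic instances. The upper bounds in terms of $N$ [9, 1] were recently improved to $N^{1/3+o(1)}$ by Bodwin and Samborska [6].

**Directed Sparsest Cut:** We write $\mathsf{SC}$ for the minimum, over sets $X\subseteq V$ separating at least one pair, of $|X|$ divided by the number of separated pairs. This is the non-bipartite version studied in [8].

**Network Coding:** Let $\mathsf{Cap}$ be the largest total rate at which the pairs can communicate with coding. Let $\mathsf{Con}$ be the largest rate that all pairs can have simultaneously. Let $\mathsf{Lin}\le\mathsf{Cap}$ be the supremum of the total rates of zero-error binary linear codes. Section 2 gives the definitions.

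Coding can outperform routing by a factor of order $k$ [10], so $\mathsf{Cap}$ can be much larger than $\mathsf{MC}$. We ask how much smaller it can be. Blasiak [5] proved that coding attains the multicut on the instances of [15]. She asked whether $\mathsf{MC}$ is always at most $o(k)$ times the coding rate. Her instances are exactly the symmetric ones. Her codes let each relay send a single symbol, whereas we allow time-sharing, as fractional flows do. We know of no earlier $o(k)$ bound that is independent of $N$. In the classical undirected model with edge capacities, Cao [7] recently showed that the sparsest cut can exceed the zero-error concurrent capacity by a factor $\Omega(\sqrt{\log k})$.

**Our Results and Techniques:** Our first result shows that coding removes almost the entire flow-cut gap of every symmetric instance.

THEOREM 1.1. *Every symmetric instance satisfies $\mathsf{MC}\le O(\log^6k)\cdot\mathsf{Lin}$.*

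By duality, there are relay lengths of total $\mathsf{Lin}$ under which no linear code is cheap. The usual rounding arguments use only that no *path* is cheap. We also use codes that compute sums of bits along trees. If short trees can reach many different selections of sources and sinks, these sums combine into a cheap code. So there are few such selections, and we exploit this to cut the graph one scale at a time.

Our second result shows that the gap $k-\epsilon$ does not survive coding in any directed graph.

THEOREM 1.2. *Every instance satisfies $\mathsf{MC}\le O(k^{3/4})\cdot\mathsf{Lin}$.*

Here we look for groups of pairs in which each source is close to the sinks of the other pairs. Such a group can share the whole network, since every sink can cheaply learn the messages that interfere with it. This extends the butterfly codes of [2, 10]. When no such group remains, we use random level cuts in the manner of [9, 6].

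Our third result shows that a polynomial factor is necessary without symmetry.

THEOREM 1.3. *For every integer $L\ge2$ there is an acyclic instance with $N=O(L^{17})$ and $k=O(L^{16})$ in which $\mathsf{MC}>N/2$ and $\mathsf{Cap}\le N/L$. For a suitable subset of its pairs, $\mathsf{SC}\ge4L$ and $\mathsf{Con}\le64$.*

The construction follows the plan of Chuzhoy and Khanna [8], with a stronger labeling scheme that also controls paths between different pairs. Thus symmetric and general instances have the same worst-case flow-cut gap in terms of $k$, but very different coding-cut gaps. We do not determine the correct exponent between $1/16$ and $3/4$.COROLLARY 1.4. *Every instance satisfies $\mathsf{SC}\le O(k^{3/4}\log k)\cdot\mathsf{Con}$. Every symmetric instance satisfies $\mathsf{SC}\le O(\log^7k)\cdot\mathsf{Con}$.*

**Organization:** Section 2 sets up the model and the duality. Sections 3 and 4 prove the upper bounds, and Section 5 gives the construction.

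## 2. PRELIMINARIES

Logarithms are to base 2. We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information.

**Codes:** Each source $s_i$ holds an independent uniformly random bit string $M_i$, which is available to the relays of $S_i$. A code is a fixed finite schedule of transmissions. In each transmission, one relay sends a function of what it knows so far, and all of its out-neighbors hear it. At the end, $t_i$ forms an estimate $\hat M_i$ from the transmissions of $T_i$.

A vector $(R_i)\ge 0$ is *achievable* if for every $\gamma>0$ there are an integer $b\ge1/\gamma$ and a code such that:

- each relay sends at most $b$ bits in total;
- each $M_i$ has at least $b(R_i-\gamma)$ bits;
- each sink errs with probability at most $\gamma$.

The achievable region is closed, convex and down-closed. Over this region, $\mathsf{Cap}$ is the maximum of $\sum_iR_i$ and $\mathsf{Con}$ is the maximum of $\min_iR_i$.

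By a *linear code* we mean a zero-error code that is linear over $\mathbb F_2$. If it delivers $n\ge1$ message bits in total and relay $v$ sends $x(v)$ bits, its rate is $n/\max_vx(v)$. The supremum of these rates is $\mathsf{Lin}$.

**Edge version:** An instance with unit edge capacities becomes an instance of our form, with the same $k$, on passing to its directed line graph. So the bounds for general instances apply to it.

Conversely, we may replace each relay by a unit-capacity edge, as in [8], and give all other edges unit capacity. This increases no coding rate and decreases neither $\mathsf{MC}$ nor $\mathsf{SC}$. So Theorem 1.3 carries over to the edge version, with $2N+2k$ vertices.

**Duality:** The upper bounds are trivial if no pair is connected, so we assume $\mathsf{Lin}>0$. For a function $\ell$ on $V$, let $\ell(U)=\sum_{v\in U}\ell(v)$.

LEMMA 2.1. *There are lengths $\ell:V\to\mathbb R_{\ge0}$ with $\ell(V)=\mathsf{Lin}$ such that every linear code delivering $n$ bits has cost $\sum_v\ell(v)x(v)\ge n$.*

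PROOF. Let $\mathcal K$ be the convex hull of the vectors $x/n$ over all linear codes. Let $\mathcal O=\{z\in\mathbb R^V: z(v)<1/\mathsf{Lin}\text{ for all }v\}$.

Suppose the two sets meet. Since $\mathcal O$ is open, it contains a convex combination with rational coefficients. Running suitably many copies of the corresponding codes on fresh message bits gives a rate above $\mathsf{Lin}$, which is impossible.

Hence some $\ell\neq0$ satisfies $\ell\cdot y\ge\sup_{z\in\mathcal O}\ell\cdot z$ for all $y\in\mathcal K$. The supremum is finite, so $\ell\ge0$ and the supremum equals $\ell(V)/\mathsf{Lin}$. Scale $\ell$ to make this value 1. □

We fix these lengths throughout Sections 3 and 4. The length of a path is the total length of its relays. For $A\subseteq V$, let $\delta_A(v)$ be the least length of a path from $A$ to $v$, not counting $v$ itself; it is $\infty$ if there is no such path. Define
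$$B_\theta(A)=\{v:\delta_A(v)+\ell(v)\le\theta\},\qquad \partial_\theta(A)=\{v:\delta_A(v)\le\theta<\delta_A(v)+\ell(v)\}.$$

OBSERVATION 2.2. *If $u\in B_\theta(A)$ and $u\to v$ is an edge, then $v\in B_\theta(A)\cup\partial_\theta(A)$.*

## 3. SYMMETRIC INSTANCES

In this section we prove Theorem 1.1. Let
$$d=\lceil\log(20k)\rceil,\qquad \eta=\frac1{100d^2},\qquad m=\lceil d\log k\rceil .$$

A *word of order $r$* is a sequence $w\in[k]^{2^r}$, with repetitions allowed. A *pattern* for $w$ is a string $\tau\in\{0,1\}^{2^r}$. At position $p$, the pattern selects the source of pair $w_p$ if $\tau_p=0$, and its sink otherwise.

We define regions $R(w,\tau)\subseteq V$ by induction on the order. At order 0, let $R(i,0)=S_i$ and $R(i,1)=T_i$. For words $w,w'$ of order $r$, with juxtaposition denoting concatenation, let
$$R^+(w,\tau)=B_{\eta2^r}\big(R(w,\tau)\big),\qquad R(ww',\tau\tau')=R^+(w,\tau)\cap R^+(w',\tau').$$

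For $0\le r\le d$, let $\alpha_r=1-r/(2d)$. Call $U\subseteq V$ *$r$-poor* if, for every word $w$ of order $r$, fewer than $2^{\alpha_r2^r}$ patterns $\tau$ have $R(w,\tau)\cap U\ne\emptyset$.

A 0-poor set meets at most one of $S_i,T_i$ for each $i$. It therefore suffices to cut $G$ into 0-poor components. Step 1 shows that $V$ is $d$-poor. Steps 2 and 3 show how to cut an $(r+1)$-poor set into $r$-poor components.

### 3.1 Step 1: Many Patterns Give a Cheap Code

CLAIM 3.1. *Let $w$ have order $r\ge1$, and let $v\in R(w,\tau)$. There is a connected set $K\ni v$ of relays with $\ell(K)\le r\eta2^r$ that meets $R(w_p,\tau_p)$ for every position $p$.*

PROOF. The relay $v$ is joined to the region of each half of $(w,\tau)$ by a path of length at most $\eta2^{r-1}$. If $r=1$, take the union of these two paths. Otherwise, also add the sets given by induction at their other ends. The total length is at most $2\eta2^{r-1}+2(r-1)\eta2^{r-1}=r\eta2^r$. □

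A connected set $K$ can collect one bit from each adjacent source and deliver the XOR of these bits to every adjacent sink, at cost at most $2\ell(K)$. To do so, it sends partial sums up a spanning tree, and then every relay of $K$ repeats the total.

LEMMA 3.2. *The set $V$ is $d$-poor.*

PROOF. Let $n=2^d\ge20k$. Suppose that some word $w$ of order $d$ has at least $2^{n/2}$ patterns with nonempty regions.

The Sauer–Shelah lemma [16, 17] states that a family of more than $\sum_{j\le h}\binom nj$ binary strings of length $n$ realizes all assignments on some set of more than $h$ positions. We have $\sum_{j\le n/10}\binom nj\le2^{0.47n}$. Hence there is a set $P$ of at least $n/10$ positions on which every assignment extends to a pattern with a nonempty region.

We now build a code. For each $p\in P$, the source of pair $w_p$ holds a bit $z_p$. If $p$ is the first position of $P$ at which this pair occurs, set $z_p=0$. All other $z_p$ are message bits. There are at least $|P|-k\ge n/20$ of them.

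Consider a dyadic block of $2^r$ positions, where $1\le r\le d$, and let $(J,J')$ be its two halves, in either order. Choose a pattern with a nonempty region that is 0 on $P\cap J$ and 1 on $P\cap J'$. By the inductive definition, the restriction of the word and the pattern to the block also has a nonempty region. Claim 3.1 therefore lets us deliver $\bigoplus_{p\in P\cap J}z_p$ to the sinks of all pairs $w_q$ with $q\in P\cap J'$, at cost at most $2r\eta2^r$. We do this for every block and both orders of its halves.

Fix $q\in P$. The siblings of the dyadic blocks containing $q$ partition the other positions. So the sink of pair $w_q$ learns
$$y_q=\bigoplus_{p\in P\setminus\{q\}}z_p .$$
If $q_0$ is the first position of the same pair in $P$, then this sink also learns $y_{q_0}$, and it recovers $z_q=y_q\oplus y_{q_0}$.

All message bits are thus delivered, at total cost at most
$$\sum_{r=1}^d\frac n{2^r}\cdot2\cdot2r\eta2^r=2d(d+1)\eta n\le \frac n{25}.$$
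This contradicts Lemma 2.1. □

### 3.2 Step 2: Poor Sets Have Small Depth

Fix an order $r<d$, and let $\Delta=\lceil2^{\alpha_r2^r}\rceil$. We use a many-valued analog of Littlestone's mistake trees [12].

A *splitting tree* for $U$ is a complete $\Delta$-ary tree. Each internal node carries a word of order $r$, and the edges to its children carry distinct patterns. For every root-leaf path, we require
$$U\cap\bigcap R^+(w,\tau)\neq\emptyset,$$
where the intersection runs over the word-pattern pairs on the path.

Let $\operatorname{depth}(U)$ be the supremum of the depths of such trees, with $\operatorname{depth}(\emptyset)=-1$. Depth is monotone under inclusion. Also, if $h\ge0$ and some word $w$ has $\Delta$ patterns $\tau$ with $\operatorname{depth}(U\cap R^+(w,\tau))\ge h$, then $\operatorname{depth}(U)\ge h+1$.

LEMMA 3.3. *If $U$ is $(r+1)$-poor, then $\operatorname{depth}(U)\le m$.*

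PROOF. Suppose that $U$ has a splitting tree of depth $m+1$. Let
$$(w^1,\tau^1),\dots,(w^m,\tau^m),(w^*,\tau^*)$$
be the labels on a uniformly random root-leaf path. Each word is determined by the earlier patterns. Given those patterns, the next pattern is uniform on $\Delta$ values.

By the chain rule,
$$\sum_{j=1}^m\mathsf I(\tau^j;w^*\mid\tau^{<j})\le\mathsf H(w^*)\le2^r\log k .$$
Choose $j$ whose term is at most $2^r/d$. Then
$$\begin{aligned}\mathsf H(\tau^j,\tau^*\mid w^j,w^*)&\ge\mathsf H(\tau^j\mid\tau^{<j},w^*)+\mathsf H(\tau^*\mid\tau^{\le m})\\&\ge2\log\Delta-2^r/d\ \ge\ \alpha_{r+1}2^{r+1}.\end{aligned}$$

So for some value $(w,w')$ of $(w^j,w^*)$, the pair $(\tau^j,\tau^*)$ takes at least $2^{\alpha_{r+1}2^{r+1}}$ values $(\tau,\tau')$. For each of them, $R(ww',\tau\tau')$ meets $U$. Hence $U$ is not $(r+1)$-poor. □

### 3.3 Step 3: Cutting the Graph

We need the following form of ball carving with exponential radii [4].

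LEMMA 3.4. *Let $U,A_1,\dots,A_n\subseteq V$ and $\rho>0$. There is $X\subseteq U$ with $|X|\le2\ln(n+1)\,\ell(U)/\rho$ such that every component of $G[U\setminus X]$ either lies in some $B_\rho(A_j)$ or avoids all the sets $A_j$.*

PROOF. Assume $n\ge1$ and let $\lambda=\ln(n+1)/\rho$. Choose independent radii $\theta_j\in[0,\rho]$ with density $f(a)=\lambda e^{-\lambda a}/(1-e^{-\lambda\rho})$. This density is decreasing, and on $[0,\rho]$ it satisfies $f(a)=\lambda(\Pr[\theta_j\ge a]+1/n)$.

Assign each $v\in U$ to the first $j$ with $\delta_{A_j}(v)\le\theta_j$, if there is one. Put $v$ in $X$ if it lies in $\partial_{\theta_j}(A_j)$ for this $j$. Let $e_j$ be the probability that $v$ is assigned to no index below $j$. Then
$$\Pr[v\in X]\le\sum_je_j\,\ell(v)\,\lambda\Big(\Pr[\theta_j\ge\delta_{A_j}(v)]+\frac1n\Big)\le2\lambda\ell(v),$$
since $e_j\Pr[\theta_j\ge\delta_{A_j}(v)]$ is the probability that $v$ is assigned to $j$. So some outcome gives a set $X$ of the stated size.

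Suppose $u\notin X$ is assigned to $j$. By Observation 2.2, each of its neighbors in $U$ is assigned to an index at most $j$. Since $G$ is symmetric, each component of $G[U\setminus X]$ is either entirely unassigned or assigned to a single $j$. In the first case it avoids every $A_j$. In the second it lies in $B_\rho(A_j)$. □

Let $\kappa=2\ln(4k)/\eta$. The next proof isolates the regions in which a complexity measure drops. This idea is adapted from the treatment of partial concept classes by Alon, Hanneke, Holzman and Moran [3].

LEMMA 3.5. *If $\operatorname{depth}(U)\le h$, then removing at most $(h+1)\kappa\,\ell(U)$ relays from $U$ leaves only $r$-poor components.*

PROOF. We use induction on $h$; the case $h=-1$ is trivial. Call a pair $(w,\tau)$ of order $r$ *light* if $\operatorname{depth}(U\cap R^+(w,\tau))\le h-1$. Each word has at most $\Delta-1<2^{\alpha_r2^r}$ patterns that are not light.

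Apply Lemma 3.4, with $\rho=\eta2^r$, to the regions $R(w,\tau)$ of all light pairs. There are at most $(2k)^{2^r}$ of them, so at most $\kappa\,\ell(U)$ relays are removed.

A component that avoids all these regions is $r$-poor. Any other component lies in $U\cap R^+(w,\tau)$ for a light pair, so its depth is at most $h-1$. The components are disjoint, so by induction they need at most $h\kappa\,\ell(U)$ further removals in total. □

We can now prove Theorem 1.1. Start with the $d$-poor set $V$. For $r=d-1,\dots,0$, use Lemmas 3.3 and 3.5 to cut each current piece into $r$-poor components. Each value of $r$ removes at most $(m+1)\kappa\,\ell(V)$ relays. The final components are 0-poor, and therefore
$$\mathsf{MC}\le d(m+1)\kappa\cdot\mathsf{Lin}=O(\log^6k)\cdot\mathsf{Lin}.\qquad\square$$

## 4. GENERAL DIRECTED INSTANCES

In this section we prove Theorem 1.2. Let $D(j,i)$ be the least length of an $s_j$-$t_i$ path, or $\infty$ if there is none. Write $\delta_j=\delta_{S_j}$. Routing one bit is a linear code, so $D(i,i)\ge1$. Applying Observation 2.2 along a path gives the following.

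OBSERVATION 4.1. *If $\delta_j(v)\le\theta<D(j,i)$, then every path from $v$ to $t_i$ meets $\partial_\theta(S_j)$.*

### 4.1 Step 1: Removing Close Groups

Call $Q\subseteq[k]$ *close* if $\sum_{i\in Q\setminus\{j\}}D(j,i)\le1/2$ for every $j\in Q$.

LEMMA 4.2. *All pairs of a close group $Q$ can be separated by removing at most $2\,\mathsf{Lin}$ relays.*

PROOF. Let $c_i$ be the maximum number of relay-disjoint $s_i$-$t_i$ paths, and let $c=\sum_{i\in Q}c_i$. By Menger's theorem, it suffices to show $c\le2\,\mathsf{Lin}$.

We use generic coefficients, as in [11]. Fix an integer $b$. For $i\in Q$, let $M_i$ consist of $bc_i$ symbols of a field of characteristic 2. In each of $b+N$ rounds, every relay sends one linear combination of the message symbols available to it and the symbols it heard in earlier rounds. Treat all coefficients as indeterminates.

Fix $i\in Q$, and consider the matrix of coefficients of $M_i$ in the symbols heard by $t_i$. One setting of the indeterminates pipelines $M_i$ along $c_i$ disjoint paths and gives this matrix full column rank. So one of its maximal minors is a nonzero polynomial. Over a sufficiently large field $\mathbb F_{2^e}$, a single setting makes these minors nonzero for all $i\in Q$. Each $t_i$ can then decode $M_i$ once it knows the other messages.

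To supply those messages, route $M_j$ along a shortest $s_j$-$t_i$ path, for all distinct $i,j\in Q$. The resulting code is linear over $\mathbb F_2$. Lemma 2.1, divided by $e$, gives
$$bc\le(b+N)\,\mathsf{Lin}+\sum_{j\in Q}bc_j\sum_{i\in Q\setminus\{j\}}D(j,i)\le(b+N)\,\mathsf{Lin}+\frac{bc}2 .$$
Letting $b\to\infty$ completes the proof. □

Let $g=\lceil k^{1/4}\rceil$ and $\epsilon=1/(16g)$. Take a maximal family of disjoint close groups of size $g$, and separate their pairs by removing at most $(2k/g)\,\mathsf{Lin}$ relays. The set $I$ of remaining pairs contains no close group of size $g$.

Distances continue to refer to the original graph. For $v\in V$ and $i\in I$, define
$$\bar D(j,i)=\min\{D(j,i),1\},\qquad W(v,i)=\sum_{j\in I}\max\{\bar D(j,i)-\delta_j(v),\,0\}.$$

LEMMA 4.3. *For every $v$ and every $a\ge0$, at most $16g(a+1)$ indices $i\in I$ satisfy both $\delta_i(v)\le\epsilon$ and $W(v,i)\le a$.*

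PROOF. Suppose that the set $J$ of these indices is larger. Then $|J|\ge2g$ and $a\le(|J|-1)/(16g)$. For each $i\in J$,
$$\sum_{j\in J\setminus\{i\}}\bar D(j,i)\le a+\epsilon(|J|-1)\le\frac{|J|-1}{8g}.$$

By averaging, there is a subset $J'\subseteq J$ of size $2g$ on which $\bar D$ sums to at most $g/2$ over ordered pairs of distinct indices. At most $g$ indices $j\in J'$ have $\sum_{i\in J'\setminus\{j\}}\bar D(j,i)>1/2$. For every other $j$, each term of this sum equals $D(j,i)$. Any $g$ of these other indices form a close group, a contradiction. □

### 4.2 Step 2: Random Level Cuts

Let $\pi=k^{-1/4}$. We separate the pairs of $I$ in two phases, with all random choices independent.

In the first phase, select each $j\in I$ with probability $\pi$. For each selected $j$, remove $\partial_\theta(S_j)$ for a uniformly random $\theta\in[0,1]$. A relay $v$ is removed with probability at most $\pi k\,\ell(v)$.

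Say that $v$ is *alive for $i$* if some path from $v$ to $t_i$, including $v$, survives this phase. By Observation 4.1, index $j$ alone destroys all such paths with probability at least $\pi\max\{\bar D(j,i)-\delta_j(v),0\}$. So $v$ is alive for $i$ with probability at most $e^{-\pi W(v,i)}$.

In the second phase, choose for each $i\in I$ a uniformly random $\theta\in[0,\epsilon]$. Remove those relays of $\partial_\theta(S_i)$ that are alive for $i$. Since $D(i,i)>\epsilon$, this destroys every $s_i$-$t_i$ path that survived the first phase. By Lemma 4.3, a relay $v$ is removed in this phase with probability at most
$$\frac{\ell(v)}\epsilon\sum_{i\in I:\ \delta_i(v)\le\epsilon}e^{-\pi W(v,i)}\le\frac{\ell(v)}\epsilon\int_0^\infty\pi e^{-\pi a}\,16g(a+1)\,da\le\frac{512g^2}\pi\,\ell(v).$$

Adding the three contributions proves Theorem 1.2:
$$\mathsf{MC}\le\Big(\frac{2k}g+\pi k+\frac{512g^2}\pi\Big)\mathsf{Lin}=O(k^{3/4})\cdot\mathsf{Lin}.\qquad\square$$

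**Concurrent Capacity vs. Sparsest Cut:** We now prove Corollary 1.4. Let $\beta$ be the factor given by the relevant theorem. Separating any $j$ of the pairs requires at least $j\cdot\mathsf{SC}$ relays. So these pairs can achieve total rate at least $j\cdot\mathsf{SC}/\beta$; for $j=1$ this follows from Menger's theorem.

Suppose that the common rate $\lambda$ is not achievable. The achievable region is closed, convex and down-closed. Hence there are weights $u_i\ge0$ with sum 1 such that $\sum_iu_iR_i<\lambda$ for all achievable $(R_i)$.

Order the pairs by decreasing weight. Using the first $j$ pairs gives $u_j\cdot\mathsf{SC}<\lambda\beta/j$. Summing over $j$ gives $\mathsf{SC}<\lambda\beta(1+\ln k)$. Now let $\lambda$ decrease to $\mathsf{Con}$. □

## 5. A POLYNOMIAL GAP

In this section we prove Theorem 1.3. Step 1 gives a structural condition that limits all codes. Step 2 builds a labeling scheme that enforces this condition. Step 3 combines the scheme with random levels, following [8], to make the multicut large.

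### 5.1 Step 1: Isolating Instances

Consider an acyclic instance, and let $V_i$ be the set of relays on $s_i$-$t_i$ paths. Call the instance *isolating* if, whenever $i\ne j$ and $v\in V_i\cap V_j$, every $s_j$-$t_i$ path contains $v$. Call $C\subseteq V_i$ a *thin cut* for $i$ if every $s_i$-$t_i$ path contains exactly one relay of $C$. Related structural conditions that limit coding were studied by Meng, Chen and Markopoulou [13].

LEMMA 5.1. *If an acyclic instance is isolating and every pair has $L$ disjoint thin cuts, then $\mathsf{Cap}\le N/L$.*

PROOF. Fix a code in which each relay $v$ sends a string $Y_v$ of at most $b$ bits. For $J\subseteq[k]$, write $M_J=(M_j)_{j\in J}$. Let $K_v=\{i:v\in V_i\}$, and for $i\in K_v$ let
$$u_{i,v}=\mathsf I(M_i;Y_v\mid M_{[k]\setminus K_v}).$$
The messages are independent, so $\sum_{i\in K_v}u_{i,v}\le\mathsf H(Y_v)\le b$.

Let $C$ be a thin cut for $i$. For $v\in C$, put $A_v=K_v\setminus\{i\}$. Let $F$ consist of the indices other than $i$ that lie in no $A_v$.

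No relay of $C$ reaches another, since otherwise one $s_i$-$t_i$ path would contain both. It follows that a source $s_j$ with $j\in A_v$ reaches no $v'\in C\setminus\{v\}$. Indeed, a path from $s_j$ through $v'$ to $t_i$ would also contain $v$.

Hence the sets $A_v$ are disjoint, and $Y_v$ is a function of $(M_i,M_{A_v},M_F)$. So the strings $Y_v$, $v\in C$, are independent given $(M_i,M_F)$. Moreover, every path to $t_i$ from a source with index outside $F$ meets $C$. So $\hat M_i$ is a function of $M_F$ and $Y_C=(Y_v)_{v\in C}$. Therefore
$$\mathsf I(M_i;\hat M_i)\le\mathsf I(M_i;Y_C\mid M_F)\le\sum_{v\in C}\mathsf I(M_i;Y_v\mid M_F)=\sum_{v\in C}u_{i,v}.$$
The last equality holds because the extra messages conditioned on in $u_{i,v}$ are independent of $(M_i,Y_v,M_F)$.

Summing over all pairs and their $L$ cuts gives $L\sum_i\mathsf I(M_i;\hat M_i)\le Nb$. For a code with error at most $\gamma$, Fano's inequality gives $\mathsf I(M_i;\hat M_i)\ge(1-\gamma)b(R_i-\gamma)-1$. Divide by $b$ and let $\gamma\to0$. □

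### 5.2 Step 2: The Labeling Scheme

The scheme of [8] ensures that a path of constant type is determined by its endpoints. We need the same for paths that change type once.

Let $Z=8L$ and $Z'=Z+1$. Choose a prime $p\in[48Z,96Z]$ and a prime $q=O(L^2)$ larger than both $p$ and $Z'^2$. The *types* are $0,\dots,p-1$. The *labels* form the group
$$\Gamma=\mathbb Z_{pZ'}^3\times\mathbb Z_{p^2Z'}^2\times\mathbb Z_q,\qquad|\Gamma|=O(L^{14}).$$
For a type $x$, let $a_x=x^2\bmod p$. Its increment at step $h\in[Z']$ is
$$\mu_h(x)=\big(x,\ a_x,\ \lfloor x^2/p\rfloor,\ xa_x,\ a_x^2,\ hx\big)\in\Gamma .$$

LEMMA 5.2. *Let $f,f'$ be sequences of $Z'$ types with $\sum_h\mu_h(f(h))=\sum_h\mu_h(f'(h))$. If $f$ changes value at most once, then $f'=f$.*

PROOF. The sums in the first five coordinates never wrap around, so they agree as integers. Let $P_x=(x,a_x)\in\mathbb R^2$. Since $x^2=a_x+p\lfloor x^2/p\rfloor$, every real polynomial $\phi$ of degree at most 2 satisfies
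$$\sum_h\phi(P_{f(h)})=\sum_h\phi(P_{f'(h)}).$$
If $f$ is constantly $x$, taking $\phi(P)=\|P-P_x\|^2$ gives $f'=f$.

Otherwise, $f$ equals $x$ up to some step $h_0$, and $x'\ne x$ afterwards. No three of the points $P_x$ are collinear, because the relevant determinant is a nonzero Vandermonde determinant modulo $p$. This point set is due to Erdős; see [14].

Take $\phi$ to be the squared distance to the line through $P_x$ and $P_{x'}$. Then $f'$ uses only $x$ and $x'$. By the first coordinate, the set $J=\{h:f'(h)=x'\}$ has size $Z'-h_0$.

By the last coordinate, $q$ divides $(x'-x)\big(\sum_{h>h_0}h-\sum_{h\in J}h\big)$. The first factor is nonzero modulo $q$. The second lies in $[0,Z'^2]$, so it is zero. Hence $J=\{h_0+1,\dots,Z'\}$, and $f'=f$. □

### 5.3 Step 3: The Final Graph

The relays are the triples $(h,y,z)\in[Z]\times\Gamma\times\mathbb F_p^2$. We call $h$ the *layer* and $y$ the *label*. There is one pair $i=(x,y,c)$ for each type $x$, label $y$ and $c\in\mathbb F_p$. Thus $k=p^2|\Gamma|=O(L^{16})$ and $N=Zk=O(L^{17})$.

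Let $\sigma_h(x)=\sum_{h'\le h}\mu_{h'}(x)$. The *sheet* of pair $i=(x,y,c)$ is
$$U_i=\big\{\big(h,\ y+\sigma_h(x),\ (z,xz+c)\big):h\in[Z],\ z\in\mathbb F_p\big\}.$$
It has $p$ relays in each layer. We place $s_i$ in layer 0 with label $y$, and $t_i$ in layer $Z'$ with label $y+\sigma_{Z'}(x)$.

The sheets of each type partition $V$. Two sheets of different types share at most one relay. Indeed, their first label coordinates agree in at most one layer, and lines of different slopes in $\mathbb F_p^2$ meet once.

For every $i$ and every $v\in U_i$, choose an independent uniformly random *level* $\lambda_i(v)\in[L]$. Pair $i$ *owns* the following edges:

- an edge from $s_i$ to each relay of $U_i$ of level 1;
- an edge $u\to v$ for $u,v\in U_i$, whenever $\lambda_i(v)=\lambda_i(u)+1$ and $v$ is in a higher layer than $u$;
- an edge to $t_i$ from each relay of $U_i$ of level $L$.

The graph is acyclic. Each edge has a unique owner and inherits its type. Consecutive edges of the same type on a path have the same owner.

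**Coding solutions.** A path from a source to a sink defines a sequence of $Z'$ types: an edge from layer $h$ to layer $h'$ gives its type to steps $h+1,\dots,h'$. The increments of this sequence sum to the difference of the two terminal labels.

By Lemma 5.2, every $s_i$-$t_i$ path has constant type, so it uses only edges owned by $i$. It therefore lies in $U_i$ and visits each level exactly once. Thus $V_i\subseteq U_i$, and the $L$ level sets of $V_i$ are disjoint thin cuts.

Now let $v\in V_i\cap V_j$ with $i\ne j$, and let $h$ be its layer. The two pairs have different types. The label difference from $s_j$ to $t_i$ is produced by the sequence that has the type of $j$ up to step $h$ and the type of $i$ afterwards. By Lemma 5.2, every $s_j$-$t_i$ path has this sequence.

Such a path has a relay in layer $h$. Its earlier edges are owned by $j$ and its later edges by $i$. So this relay lies in $U_i\cap U_j=\{v\}$. Hence the instance is isolating, and Lemma 5.1 gives $\mathsf{Cap}\le N/L$ for every choice of levels.

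**Integral solutions.** The next lemma shows that $\mathsf{MC}>N/2$ for some choice of levels.

LEMMA 5.3. *With positive probability, removing any set of at most $N/2$ relays leaves at least $k/8$ pairs connected.*

PROOF. Fix the set $A$ of remaining relays, where $|A|\ge N/2$. Call $i$ *heavy* if $|A\cap U_i|\ge pZ/4=2pL$. Each relay lies in $p$ sheets, so the average of $|A\cap U_i|$ is at least $pZ/2$. Since $|U_i|=pZ$, at least $k/4$ pairs are heavy.

For a heavy $i$, scan the layers in order, initially seeking level 1. Whenever the current layer has a relay of $A\cap U_i$ with the level sought, pick it, and seek the next level in the following layers. If $L$ relays are picked, the pair is connected.

Fix a set $J$ of fewer than $L$ layers, and suppose that the scan picks relays in exactly these layers. The level sought in each layer is then determined by $J$. At least $pL$ relays of $A\cap U_i$ lie outside these layers, and each must avoid one specified level. This has probability at most $(1-1/L)^{pL}\le e^{-p}$. A union bound over $J$ shows that pair $i$ is separated with probability at most $2^Ze^{-p}\le2^{-p/2}$.

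The scans of different pairs are independent. So the probability that more than $k/8$ heavy pairs are separated is at most $2^k2^{-pk/16}\le2^{k-3N}$. A union bound over the at most $2^N$ sets $A$ completes the proof. □

**Sparsest cut.** Fix levels as in Lemma 5.3, and let $\operatorname{sep}(X)$ be the number of pairs separated by $X$. Choose $X$ to maximize $4L\operatorname{sep}(X)-|X|$. The maximum is nonnegative, so $|X|\le4Lk=N/2$.

Keep the whole graph on the relays, but keep only the pairs that $X$ does not separate. There are at least $k/8$ of them. For these pairs,
$$\mathsf{Con}\le\frac{N/L}{k/8}=64.$$

Suppose that a set $X'$ separates $j$ of these pairs. Then $\operatorname{sep}(X\cup X')\ge\operatorname{sep}(X)+j$, and the choice of $X$ forces $|X'|\ge4Lj$. Hence $\mathsf{SC}\ge4L$, which completes the proof of Theorem 1.3. □
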